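\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\img}{\mathrm{i}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The integral formula for large rectangular matrices beyond small arguments: saddle points and loss of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kabashima's analysis of linear vector channels starts from a formula for the average of $\exp(\img\bu^{\rm T}\bH\bx)$ over the singular value bases of $\bH$. We study the exponential rate of this oscillatory integral for arguments of any size, assuming a spectrum without outliers whose limit has compact support and a continuous logarithmic potential. The rate is bounded by a mountain-pass level in the complex plane. For all arguments but at most one, this level is reached at a saddle point or on the spectral interval. In the first case the rate converges to it, in mean over the argument, for every sequence of spectra. In the second case the bound is sharp, but the limiting spectrum need not determine the rate. For typical Gaussian matrices with limiting aspect ratio different from one, the formula holds below an explicit threshold, and we find the different rate that holds above it. The method also covers the symmetric integral of Marinari {\em et al.} at complex arguments. It gives the limiting distribution of its zeros when the eigenvalues are independent with a density of Jacobi type.
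\end{abstract}

\section{Introduction}
In statistical mechanical studies of linear vector channels, correlations in the channel matrix $\bH$ are commonly modeled by fixing its singular values and drawing its singular value bases at random. For a general memory-less channel, Fourier transformation of the likelihood then leads to the average of $\exp(\img\bu^{\rm T}\bH\bx)$ over these bases. Kabashima \cite{K07,K08} proposed that the exponential rate of this average is a function $F$ determined by the limiting eigenvalue distribution of $\bH^{\rm T}\bH$, and based a performance analysis and a decoding algorithm on $F$. The formula is the rectangular counterpart of one for symmetric matrices \cite{MPR}.

Such integrals are well understood when the exponent is real. Guionnet and Ma\"{\i}da \cite{GM} treated the symmetric integral for all real arguments and for small complex ones. Benaych-Georges \cite{BG} treated the rectangular integral for small real arguments, and remarked that Kabashima's imaginary version had been given without proof. For large real arguments the saddle point sticks to the largest singular value \cite{BL,MP,Fu}, and real integrals of full rank are evaluated in \cite{GH}. An imaginary exponent is different. The integrand has modulus one, so that the whole rate comes from cancellation, and lower bounds are the main difficulty.

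The aim of this article is to find the rate without assuming that the argument is small. We show that the extremum defining $F$ must be replaced by a mountain-pass level. When the pass is a saddle point, real or complex, the rate depends only on the limiting spectrum. When it lies on the spectral interval, the fine arrangement of the singular values can matter. A phase dominated by fluctuations is familiar from spin glasses at complex temperature \cite{Derrida}, and was obtained for spherical models by the replica method in \cite{OT}.

Contour representations of these integrals and upper bounds by deformation of the contour are standard. Our lower bounds do not trace steepest descent paths, and so they allow degenerate and competing saddle points. They rest on subharmonic limits of a Cauchy transform. The idea of testing a contour integral against polynomials to exclude cancellation is in the spirit of Gonchar and Rakhmanov \cite{GR}.

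Section II defines the model. Section III states and proves the general results. Section IV applies them to three ensembles, and the last section is a summary.

\section{Model definition}
Let $\bH=\bU\bD\bV^{\rm T}$ be an $N\times K$ matrix, where $\bU$ and $\bV$ are independent Haar orthogonal matrices. For vectors with $|\bx|^2=KT_x$ and $|\bu|^2=NT_u$, the average over $\bU$ and $\bV$,
\begin{equation}
J_n(t)=\overline{\exp(\img\bu^{\rm T}\bH\bx)},
\end{equation}
depends only on $t=T_xT_u$ and the singular values. Here
\begin{gather*}
m=\min(N,K),\quad M=\max(N,K),\quad n=m/2,\\
\nu=(M-m)/2,\quad \kappa_n=\nu/n,\quad A=n^2(1+\kappa_n)t .
\end{gather*}
Let $\lambda_1,\dots,\lambda_m$ be the squared singular values. Averaging first over the larger sphere gives
\begin{equation}
J_n(t)={\rm E}\;{}_0F_1(;n+\nu;-Aq),\quad q=\sum_{k=1}^m\lambda_k\omega_k^2,
\label{bessel}
\end{equation}
where $(\omega_k)$ is a uniformly distributed unit vector. Thus $J_n$ is an entire function of $t$ and of the $\lambda_k$.

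We consider the limit $n\to\infty$ under the following assumption.

\smallskip
\noindent{\bf (A)} We have $\kappa_n\to\kappa<\infty$. All $\lambda_k$ lie in $[a-o(1),b+o(1)]$, where $0\le a\le b$, and their empirical distribution converges weakly to $\rho$. The potential $L(z)=\int\ln|\lambda-z|\,d\rho(\lambda)$ is continuous as a map from $\mC$ to $[-\infty,\infty)$.
\smallskip

The last condition allows finitely many atoms together with a density that is integrable to some power greater than one. We write $G(z)=\int(\lambda-z)^{-1}d\rho(\lambda)$, $\Sigma=[a,\infty)$ and $z=x+\img y$. The letters $c,C$ denote positive constants.

\section{Analysis}
\subsection{An integral formula for arbitrary arguments}
Fix $t>0$, and put $\tau=(1+\kappa)t$ and $x_c=\kappa^2/(4\tau)$. On $D=\mC\setminus[\min(a,x_c),\infty)$ define, with principal branches,
\begin{align}
p(z)&=-\kappa/2+\sqrt{\kappa^2/4-\tau z},\\
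S(z)&=2p-2-\kappa\ln\frac{\kappa+p}{\kappa+1}-\int\ln[t(\lambda-z)]\,d\rho .
\end{align}
Then $S'=p/z+G$. Since $p(p+\kappa)=-\tau z$, we also have
\begin{equation}
(p+\kappa-zG)\,S'(z)=(1+\kappa)\,[T(z)-t],
\label{Sprime}
\end{equation}
where $T(z)=G(z)[\kappa-zG(z)]/(1+\kappa)$.

The formula of \cite{K08} asserts that $n^{-1}\ln J_n(t)$ tends to a stationary value of $S$. Indeed, for $\beta=K/N\le1$, set $z=-\Lambda_\xi\Lambda_\eta$ and $p=\Lambda_\xi T_x$ in Eq.~(8) of that paper. Extremizing at fixed $z$ gives $F=(\beta/2)\,{\rm Extr}_zS(z)$. (The term $\frac{1-\beta}{2}\ln\Lambda_\xi$ printed there should contain $\Lambda_\eta$.) For $\beta>1$, the roles of $\bx$ and $\bu$ are exchanged.

The function $\phi=\re S$ extends continuously to a map from $\mC$ to $(-\infty,\infty]$, symmetric under conjugation. It tends to $+\infty$ along the negative real axis, and it has two further properties.

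\smallskip
\noindent{\bf (G1)} On large circles, $\phi$ increases towards the negative axis. For $y>0$ its angular derivative is $-\im(p+zG)$, while $-\im p\ge cy|z|^{-1/2}$ and $\im(zG)=O(y|z|^{-2})$.

\noindent{\bf (G2)} Near each point of $(b,\infty)$ we have $\partial_x\phi<0$, because $\re p\le0$ and $G<0$ on that ray.
\smallskip

By (G1), the set $\{\phi>\ell\}$ has exactly one unbounded component $\Omega_\ell$, which contains all its distant points. We define the {\em mountain-pass level}
\begin{equation}
E(t)=\sup\{\ell:\ \Omega_\ell\cap[a,b]\ne\emptyset\}.
\label{E}
\end{equation}
In words, $E(t)$ is the supremum of the levels that can be maintained on a journey from infinity to the spectral interval. It is finite, since it lies between the minimum of $\phi$ on $(-\infty,a]$ and its maximum on a circle around $[a,b]$. Put
\[
\Omega=\Omega_{E(t)},\qquad \Omega'=\{\phi>E(t)\}\setminus\Omega .
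\]
The set $\Omega'$ is bounded. The set $\Omega$ misses $[a,b]$ by Eq.~(\ref{E}), and hence misses $\Sigma$ by (G2).

We call $t$ a {\em saddle value} if $\partial\Omega\cap\partial\Omega'$ contains a point of $D$, and we call such a point a {\em pass}. We call $t$ a {\em contact value} if $\partial\Omega$ meets $[a,b]$.

\begin{theorem}\label{main}
Assume (A).
\begin{enumerate}
\item[(i)] For every $t>0$, $\limsup n^{-1}\ln|J_n(t)|\le E(t)$.
\item[(ii)] With at most one exception, every $t>0$ is a saddle value or a contact value. A pass $z_0$ satisfies $S'(z_0)=0$ and $E(t)=\re S(z_0)$.
\item[(iii)] On every bounded measurable set of saddle values, $n^{-1}\ln|J_n|\to E$ in $L^1(dt)$.
\item[(iv)] If $t$ is a contact value, two of the $\lambda_k$ can be replaced, for each $n$, by points of $[a,b]$ so that $n^{-1}\ln|J_n(t)|\to E(t)$.
\end{enumerate}
\end{theorem}

Convergence in mean is natural in (iii), because $J_n$ can have of order $n$ real zeros in a bounded interval. The modification in (iv) cannot be omitted, as Section IV-C shows. For independent singular values, however, it is unnecessary. Say that $\rho$ is {\em of Jacobi type} if $a<b$ and its density on $[a,b]$ lies between two positive multiples of $(\lambda-a)^{e_1}(b-\lambda)^{e_2}$, with $e_1,e_2>-1$.

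\begin{theorem}\label{iid}
Let $\kappa_n\to\kappa<\infty$, and let the $\lambda_k$ be independent samples from a distribution of Jacobi type. Then $n^{-1}\ln|J_n(t)|\to E(t)$ in probability at every contact value. Moreover, $n^{-1}\ln|J_n|\to E$ in $L^1(0,t_0)$ in probability, for every $t_0>0$.
\end{theorem}

For large $t$ the level is often explicit. Suppose that $a>0$ and that $\rho$ has a bounded density. For large $t$, $x\in[a,b]$ and $y>0$,
\[
\partial_y\phi\ge c\sqrt{t/(1+y)}-C/(1+y)>0 .
\]
Hence $t$ is a contact value and $E(t)=\max_{[a,b]}\phi$, that is,
\begin{multline}
E(t)=-\Big(1+\frac\kappa2\Big)(2+\ln t)+\frac\kappa2\ln(1+\kappa)\\
-\min_{a\le x\le b}\Big\{\frac\kappa2\ln x+L(x)\Big\}.
\end{multline}
In the other direction, the following criterion ensures that the original formula holds literally.

\begin{proposition}\label{real}
Assume (A). Let $z_*\in D$ be real with $S'(z_*)=0$ and $S''(z_*)>0$. Suppose that the real $x$ with $\phi(x)<\phi(z_*)$ form a half-line contained in $(a,\infty)$. Then $J_n(t)>0$ for large $n$, and $n^{-1}\ln J_n(t)\to S(z_*)=E(t)$. These hypotheses hold for all sufficiently small $t>0$.
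\end{proposition}

We use the following facts \cite[Thms.~3.2.12, 3.2.13]{Hor}. Let subharmonic functions $v_n$ on a domain be locally bounded above, with no subsequence tending locally uniformly to $-\infty$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. It also converges in $L^1$ on every compact line segment. Along it, Hartogs' lemma holds: if $v\le h$ on a compact set and $h$ is continuous, then $v_n\le h+o(1)$ uniformly on that set.

\subsection{Contour representation and upper bound}
Let $\cC$ run clockwise around $[\min_k\lambda_k,\infty)$, from $+\infty-\img$ to $+\infty+\img$. Set $f_n(z)={}_0F_1(;\nu+1;-Az)$ and
\[
F_n(z)=\frac{\Gamma(n)\Gamma(n+\nu)}{\Gamma(\nu+1)A^{n-1}}\,f_n(z)\prod_{k=1}^m(\lambda_k-z)^{-1/2}.
\]

\begin{lemma}\label{rep}
For $n>1$,
\begin{equation}
J_n(t)=\frac1{2\pi\img}\int_\cC F_n(z)\,dz .
\label{contour}
\end{equation}
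Under (A), $n^{-1}\ln|F_n|\to\phi$ locally uniformly in $D$, and $n^{-1}\ln|F_n|\le\phi+o(1)$ locally uniformly outside $\Sigma$. For $|y|\le2$ and large $x$, $|F_n(z)|\le(C/|z|)^n$.
\end{lemma}

\begin{IEEEproof}
A Gaussian integral in polar coordinates gives ${\rm E}(q-z)^{-n}=\prod_k(\lambda_k-z)^{-1/2}$. The Hankel and Schl\"afli integrals \cite{Watson} read
\begin{align}
\frac1{2\pi\img}\int_\cC\frac{e^{-sz}\,dz}{(q-z)^n}&=\frac{s^{n-1}e^{-sq}}{\Gamma(n)},\label{hankel}\\
\frac1{2\pi\img}\int_{\re w=1}\frac{e^{w-\zeta/w}}{w^{\mu}}\,dw&=\frac{{}_0F_1(;\mu;-\zeta)}{\Gamma(\mu)},\label{schlafli}
\end{align}
for $\re s\ge0$, $s\ne0$ and $\mu>1$. Express $f_n$ by Eq.~(\ref{schlafli}), apply Eq.~(\ref{hankel}) with $s=A/w$, and use Eq.~(\ref{schlafli}) again with $\mu=n+\nu$. This turns the right-hand side of Eq.~(\ref{contour}) into Eq.~(\ref{bessel}). The integrals converge absolutely for $\nu>0$, and $\nu=0$ follows by continuity.

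Poisson's integral gives $|f_n(z)|\le\exp(2\sqrt A\,|\im\sqrt z|)$, which implies the last assertion. It also shows that the subharmonic functions $n^{-1}\ln|f_n|$, which vanish at zero, are locally bounded above.

The zeros of $f_n$ are real and exceed $\nu^2/(4A)\to x_c$ \cite{Watson}. By Bessel's equation, $P_n=zf_n'/(nf_n)$ satisfies
\begin{equation}
P_n^2+\kappa_nP_n+(1+\kappa_n)tz=-zP_n'/n .
\label{riccati}
\end{equation}
Along any convergent subsequence of $n^{-1}\ln|f_n|$, the $P_n$ converge locally uniformly outside $[x_c,\infty)$. Their limit is $p$, by Eq.~(\ref{riccati}) and positivity on the negative axis. Therefore, locally uniformly outside $[x_c,\infty)$,
\begin{equation}
n^{-1}\ln|f_n|\to\re[\,2p-\kappa\ln(1+p/\kappa)\,],
\label{kernel}
\end{equation}
where the last term is absent if $\kappa=0$. The constant of integration is fixed by $0\le n^{-1}\ln f_n(-\epsilon)\le C\sqrt\epsilon$. The limit is continuous and subharmonic on $\mC$, and Hartogs' lemma gives the upper bound near the cut. Stirling's formula and (A) complete the proof.
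\end{IEEEproof}

In particular, $\phi$ is subharmonic outside $[a,b]$.

It is convenient to deform the contour by means of a cutoff. Write $E=E(t)$ and fix a large $R$. For $\ell>E$, consider
\begin{align*}
B_1&=\Sigma\cup(\{\phi\ge\ell\}\cap\Omega'),\\
B_0&=(\{\phi\ge\ell\}\cap\Omega)\cup(\mC\setminus W),
\end{align*}
where $W=\{|z|<R\}\cup\{x>0,\ |y|<2\}$. These sets are closed and disjoint. Choose a smooth $\chi:\mC\to[0,1]$ that equals $1$ near $B_1$, vanishes near $B_0$, and depends only on $y$ for large $x$.

The support of $\nabla\chi$ lies in $\{\phi<\ell\}\setminus\Sigma$. Lemma \ref{rep} therefore gives, uniformly for $0\le k\le n/4$,
\begin{equation}
\iint|z|^k|F_n|\,|\nabla\chi|\,dx\,dy\le R^ke^{n(\ell+o(1))}.
\label{cut}
\end{equation}
Here the region $|z|\ge R$ is controlled by the tail bound, with $R$ independent of $\ell$. The estimate remains true, uniformly in $w$, with an extra factor $|w-z|^{-1}$.

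Stokes' formula turns Eq.~(\ref{contour}) into $J_n=\pi^{-1}\iint F_n\bar\partial\chi$. Letting $\ell\downarrow E$ proves Theorem \ref{main}(i).

For later use, define
\[
Q_n(w)=\frac1{2\pi\img}\int_\cC\frac{F_n(z)}{w-z}\,dz,
\]
with $\cC$ chosen to leave $w$ outside. This function is holomorphic off $[\min_k\lambda_k,\infty)$. The Cauchy--Pompeiu formula gives
\begin{equation}
|Q_n(w)+\chi(w)F_n(w)|=\Big|\frac1\pi\iint\frac{F_n\bar\partial\chi}{w-z}\Big|\le e^{n(\ell+o(1))}.
\label{pompeiu}
\end{equation}

\subsection{Saddle values}
\begin{IEEEproof}[Proof of Theorem \ref{main}(ii)]
Suppose that $\overline\Omega$ misses $[a,b]$. We first show that it meets $\overline{\Omega'}$.

Outside $[a,b]$, the function $\phi$ is subharmonic and nowhere locally constant. Every point there with $\phi=E$ is thus a limit of points with $\phi>E$. If $\overline\Omega$ missed $\overline{\Omega'}$, the set $(\{\phi\ge E\}\setminus\overline\Omega)\cup[a,b]$ would therefore be compact and disjoint from $\overline\Omega$. On the boundary of a small neighborhood of this set, $\phi$ would have a maximum less than $E$. This contradicts Eq.~(\ref{E}). Hence there is $z_0\in\partial\Omega\cap\partial\Omega'$ outside $[a,b]$.

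Near a point $z_0$ of $\partial\Omega\cap\partial\Omega'$, the function $\phi$ cannot be strictly increasing in a fixed direction $e$. Otherwise all nearby points with $\phi>E$ could be joined to one point $z_0+\delta e$ within $\{\phi>E\}$. It follows that every pass is a critical point, and by (G2) that $z_0\notin(b,\infty)$.

It remains to consider $z_0\in[x_c,a)$.
\begin{itemize}
\item Near a point of $(x_c,a)$, $\phi$ increases strictly with $|y|$. By conjugation symmetry, the preceding argument excludes such a point.
\item If $\kappa>0$, then $\partial_x\phi$ is continuous at $x_c$ and vanishes only if $x_cG(x_c)=\kappa/2$. This holds for at most one $t$, since $xG(x)$ increases strictly on $(0,a)$.
\item If $\kappa=0$, then $x_c=0$ and $\phi(z)-\phi(0)=2\re\sqrt{-\tau z}+G(0)x+O(|z|^2)$. This is positive in a punctured disc, which is connected, so $z_0\ne0$.
\end{itemize}
Apart from the one exception, $z_0$ lies in $D$ and is a pass.
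\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(iii)]
By Eq.~(\ref{bessel}), the functions $v_n=n^{-1}\ln|J_n|$ are subharmonic in complex $t$, locally bounded above, and zero at $t=0$. Let $v$ be a subsequential limit. By (i), $v\le E$ almost everywhere on the positive axis. It suffices to show that $v(t_0)\ge E(t_0)$ at each saddle value $t_0$. Suppose instead that $v(t_0)<E=E(t_0)$.

{\em Step 1: many moments are small.} By upper semicontinuity and Hartogs' lemma, there are $r,\delta>0$ such that $Y_n(t)=(t/t_0)^{n-1}J_n(t)$ satisfies
\[
|Y_n(t)|\le e^{n(E-\delta)}\quad\mbox{for }|t-t_0|\le r .
\]
For real $t$, $Y_n$ is the integral (\ref{contour}) with its prefactor frozen at $t_0$. The operator
\[
\mathcal L=-\frac{t\,\partial_t^2+(\nu+1)\partial_t}{n^2(1+\kappa_n)}
\]
multiplies $f_n$ by $z$. The tail bound, which applies to the derivatives of ${}_0F_1$ in the same way, permits differentiation under the integral for $j\le n/4$. Thus
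\[
\mu_j:=\frac1{2\pi\img}\int_\cC z^jF_n(z)\,dz=(\mathcal L^jY_n)(t_0).
\]
Use Cauchy's estimate on nested discs whose radii differ by $r/j$. Each application of $\mathcal L$ then costs a factor at most $C(j^2/r^2+nj/r)/n^2$. This is at most $1$ for $j\le\epsilon n$, if $\epsilon<1/4$ is small enough. Hence $|\mu_j|\le e^{n(E-\delta)}$ for these $j$.

{\em Step 2: the Cauchy transform is small far away.} With $k=\lfloor\epsilon n\rfloor$,
\[
Q_n(w)=\sum_{j<k}\frac{\mu_j}{w^{j+1}}+\frac{w^{-k}}{2\pi\img}\int_\cC\frac{z^kF_n(z)}{w-z}\,dz .
\]
Take $w$ in a small disc around $-3R\in\Omega$. By Eq.~(\ref{cut}), the last term is at most $2^{-k}e^{n(\ell+o(1))}$ for every $\ell>E$. So $u_n=n^{-1}\ln|Q_n|$ is at most $E-c$ on that disc for large $n$.

{\em Step 3: contradiction at the pass.} Let $z_0$ be a pass. Choose a local conformal coordinate $\zeta$ in which $\phi=E+\re\zeta^d$, with $d\ge2$. We may assume that the sector $|\arg\zeta|<\pi/(2d)$ belongs to $\Omega$. At least one other sector belongs to $\Omega'$.

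Apply Eq.~(\ref{pompeiu}) and let $\ell\downarrow E$. It shows that $u_n\to\phi$ on $\Omega'\cap D$. A further subsequence therefore has a subharmonic limit $u$ on $\mC\setminus\Sigma$. The same equation shows that $u\le\max(E,\phi)$, and that $u\le E$ on every open set disjoint from $\Omega'$. Upper semicontinuity gives $u(z_0)\ge E$.

The union of $\Omega$ with the small sector $|\arg\zeta|<3\pi/(2d)$ is open, connected and disjoint from $\Omega'$. By Step 2 and the maximum principle, $u<E$ throughout this union. Hence $u\le E-c$ on an arc $|\zeta|=r_0$, $|\arg\zeta|\le\pi/d$. The maximum principle in the sector bounded by this arc gives
\[
u\le E-c\,\re(\zeta/r_0)^{d/2}.
\]
The mean of $u-E$ on $|\zeta|=s$ is consequently at most $-c's^{d/2}+s^d$ with $c'>0$. This is negative for small $s$, which contradicts $u(z_0)\ge E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{real}]
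Let $O$ be the component of $\{y>0,\ \phi<\phi(z_*)\}$ that contains $z_*+\img y$ for small $y>0$. Suppose that $O$ is bounded. By the minimum principle, its boundary contains a real point with $\phi<\phi(z_*)$. Then $O$ contains a one-sided neighborhood of the whole half-line, which is absurd.

So $O$ is unbounded, and by (G1) it contains $x+\img$ for all large $x$. We can therefore choose $\cC$ to pass vertically through $z_*$ and otherwise to lie in $O$ and its conjugate. This contour shows that $E(t)\le\phi(z_*)$, and the ray $(-\infty,a]$ shows the reverse inequality.

Near $z_*$, write $F_n=e^{nS_n}$ with $S_n$ real on the real axis. Then $S_n\to S$ uniformly, and $S_n$ has a real critical point $z_n\to z_*$. Shifting the vertical segment to $z_n$, Laplace's method gives
\[
J_n(t)=(1+o(1))\,F_n(z_n)\big/\sqrt{2\pi nS''(z_*)} .
\]

Finally, $T(x)\sim1/|x|$ as $x\to-\infty$, and $T'>0$ on some ray $(-\infty,-R_0]$. For small $t$, Eq.~(\ref{Sprime}) shows that $\phi$ has a unique, nondegenerate minimum $z_*$ on this ray, with $\phi(z_*)\le\phi(-1/t)=O(1)$. On $[-R_0,b]$ we have $\phi\ge-\ln t-C$, and (G2) covers $(b,\infty)$. The hypotheses follow.
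\end{IEEEproof}

\subsection{Contact values}
At a contact value we regard the integral as a function of two of the $\lambda_k$. Giving them a common complex value creates a pole whose residue is too large to be canceled. The next lemma carries the resulting lower bound back to real values.

\begin{lemma}\label{cartan}
Let $x_0$ be real, and let $Z(w_1,w_2)$ be entire with $|Z|\le e^P$ for $|w_1-x_0|,|w_2-x_0|\le20r$. Suppose that $|Z(w,w)|\ge e^{P-B}$ for some $w$ with $|w-x_0|\le2r$ and some $B>0$. Then the subset of $[x_0-r,x_0+r]^2$ where $|Z|<e^{P-s}$ has area at most $Cr^2\exp(-c\sqrt{s/B})$, with absolute constants.
\end{lemma}

\begin{IEEEproof}
For one variable, Cartan's minimum modulus theorem \cite[Lecture 11]{Levin} gives the following under the corresponding hypotheses. For $h\ge1$, we have $|Z|\ge e^{P-C_0hB}$ on $[x_0-r,x_0+r]$ outside a set of length $C_0re^{-h}$. Apply this first to $Z(\cdot,w)$, and then to $Z(w_1,\cdot)$ for each nonexceptional $w_1$. We obtain $|Z|\ge e^{P-C_0^2h^2B}$ outside an area $Cr^2e^{-h}$. Take $h=C_0^{-1}\sqrt{s/B}$; if this is less than $1$, the claim is trivial.
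\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(iv) and Theorem \ref{iid}]
Let $x_0\in\partial\Omega\cap[a,b]$. Then $\phi(x_0)=E$ is finite, which forces $a<b$. Put
\[
\eta(r)=\max_{|z-x_0|\le21r}\phi(z)-E .
\]
This is positive and tends to zero with $r$.

Let $Z(w_1,w_2)$ denote $J_n(t)$ with $\lambda_1,\lambda_2$ replaced by $w_1,w_2$. Let $\widehat F_n$ be $F_n$ without these two factors. It obeys the same estimates as $F_n$. By analytic continuation,
\begin{equation}
Z(w_1,w_2)=\frac1{2\pi\img}\int\frac{\widehat F_n(z)\,dz}{\sqrt{(w_1-z)(w_2-z)}},
\label{two}
\end{equation}
where the contour also encloses a disc around $x_0$ containing $w_1$ and $w_2$.

Fix $r$, a nonreal $w\in\Omega$ with $|w-x_0|<r$, and $\ell\in(E,\phi(w))$. Then $\chi(w)=0$. The residue theorem and Eq.~(\ref{pompeiu}) give
\begin{equation}
|Z(w,w)-\widehat F_n(w)|\le e^{n(\ell+o(1))}.
\label{residue}
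\end{equation}
Thus $|Z(w,w)|\ge e^{nE}$ for large $n$.

For an upper bound, take a smooth $\chi_1$ that equals $1$ near $\{|z-x_0|\le20r\}$ and is supported in $\{|z-x_0|<21r\}$. Apply Stokes' formula to Eq.~(\ref{two}) with the cutoff $1-(1-\chi)(1-\chi_1)$. For large $n$ this gives $|Z|\le e^{n(E+2\eta(r))}$ on the bidisc of Lemma \ref{cartan}.

Let $I=[x_0-r,x_0+r]$. By Lemma \ref{cartan}, the pairs in $I^2$ with $|Z|<e^{n(E-\delta)}$ occupy a fraction at most
\begin{equation}
C\exp\big(-c\sqrt{\delta/\eta(r)}\,\big)
\label{fraction}
\end{equation}
of its area. For each $\delta>0$ this tends to zero with $r$. Since $[a,b]$ contains at least half of $I$ for small $r$, a diagonal choice proves Theorem \ref{main}(iv).

Under the hypotheses of Theorem \ref{iid}, (A) holds almost surely. With probability tending to one, at least two $\lambda_k$ lie in $I$. Condition on the indices of the first two such values and on all the other values. The two selected values are then independent with law $\rho(\cdot\,|I)$.

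For $\rho$ of Jacobi type, these laws are uniformly absolutely continuous with respect to normalized length on $I$ as $r\to0$. So Eq.~(\ref{fraction}) and Theorem \ref{main}(i) give convergence in probability at each contact value.

Fubini's theorem and Theorem \ref{main}(ii) and (iii) now give convergence in measure on $(0,t_0)$, in probability. The functions $n^{-1}\ln|J_n|$ range over a relatively compact subset of $L^1(0,t_0)$, so the convergence also holds in that norm.
\end{IEEEproof}

\subsection{Square symmetric matrices}
The integral of \cite{MPR} is
\[
Z_n(\theta)={\rm E}\exp(n\theta q),
\]
where the $\lambda_k$ are now the $m=2n$ eigenvalues of a symmetric matrix. Impose the spectral conditions of (A), allowing $a<0$. For complex $\theta\ne0$, put
\[
\phi(z)=\re(\theta z)-L(z)-1-\ln|\theta| .
\]
Define $E(\theta)$, saddle values and contact values as before, with $D=\mC\setminus[a,b]$.

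\begin{theorem}\label{sym}
Under these conditions, every $\theta\ne0$ is a saddle value or a contact value, and a pass satisfies $G(z_0)=-\theta$. Parts (i), (iii) and (iv) of Theorem \ref{main} hold for $Z_n(\theta)$, with area measure in (iii).

If the $\lambda_k$ are independent samples from a distribution of Jacobi type, then $n^{-1}\ln|Z_n|\to E$ in $L^1_{\rm loc}(\mC)$ in probability. In that case the counting measure of the zeros of $Z_n$, divided by $n$, converges vaguely in probability to $(2\pi)^{-1}\Delta E$.
\end{theorem}

\begin{IEEEproof}
Reflecting the spectrum if necessary, assume $\re\theta\le0$. Eq.~(\ref{hankel}) gives the representation (\ref{contour}) with
\[
F_n(z)=\Gamma(n)(-n\theta)^{1-n}e^{n\theta z}\prod_k(\lambda_k-z)^{-1/2}.
\]
The estimates of Lemma \ref{rep} hold outside $\Sigma$, and so does (G2). On every large circle, $\{\phi>\ell\}$ is a single arc containing the direction $\bar\theta$. This replaces (G1).

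The preceding proofs now apply with three changes. There is no point $x_c$, and hence no exceptional value. In Step 1 we use $Y_n=(\theta/\theta_0)^{n-1}Z_n$ and $\mathcal L=n^{-1}\partial_\theta$, differentiating the integral along the ray through $\theta_0$. In Step 2 the point $-3R$ is replaced by $3R\bar\theta_0/|\theta_0|$. The assertion on zeros follows by taking the distributional Laplacian.
\end{IEEEproof}

For example, suppose that the density of $\rho$ is at most $\rho_{\max}$ and that $|\im\theta|>\pi\rho_{\max}$. Then $\phi$ is strictly monotone on vertical lines, so
\[
E(\theta)=\max_{a\le x\le b}\{x\re\theta-L(x)\}-1-\ln|\theta| .
\]

\section{Examples}
\subsection{Welch bound equality sequences}
Let $\beta=K/N>1$, and let all $\lambda_k$ equal $\beta$, as in \cite{K08}. There are no contact values, since $\phi(\beta)=\infty$. With $s=1/(\beta-z)$ we have $T=s(1-s)$.

Here $J_n$ is itself a Bessel function, and Eq.~(\ref{kernel}), applied with the index $n+\nu$, gives its rate as
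\[
-\beta\re[\,2s+\ln(1-s)\,],\qquad s=\tfrac12\big(1-\sqrt{1-4t}\,\big).
\]
For $t>1/4$, the convergence is in mean, the saddle points are complex, and $J_n$ oscillates in sign.

This example also shows a distinction between the integral and its use in \cite{K08}. For Gaussian inputs of unit power and noise variance $\sigma^2$, the equations there give $z=-\sigma^2$. When $\beta+\sigma^2<2$, this corresponds to the larger root of $s(1-s)=t$, whereas the integral is governed by the smaller root.

\subsection{Independent Gaussian entries}
Let $\bH$ have independent centered Gaussian entries of variance $1/M$. For $K\le N$ this is the basic ensemble of \cite{K08}. Averaging over the singular values as well gives exactly $e^{-nt}$, which agrees with the proposed formula for all $t$. A typical matrix behaves differently.

\begin{theorem}\label{gauss}
Suppose that $m/M\to\alpha\in(0,1)$. Put $t_1=\alpha^{-1/2}$, $\kappa=1/\alpha-1$ and $a=(1-\sqrt\alpha)^2$. For each $t>0$ other than $t_1$, $n^{-1}\ln|J_n(t)|\to E(t)$ in probability. For $t<t_1$ we have $E(t)=-t$. For $t>t_1$,
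\begin{equation}
E(t)=t_1-2+2\re p-\kappa\ln\frac{|\kappa+p|}{t_1^2-t_1}-\ln\frac t{t_1},
\label{gaussE}
\end{equation}
where $p=-\kappa/2+\sqrt{\kappa^2/4-ta/\alpha}$.
\end{theorem}

In particular, $E(t)$ equals $-(1+\kappa/2)\ln t$ plus a constant for large $t$, instead of $-t$.

\begin{IEEEproof}
{\em The level.} Here $\rho$ is the Mar\v{c}enko--Pastur law and $b=(1+\sqrt\alpha)^2$. The ray $z\le a$ is parametrized by
\[
z=1+\alpha-\alpha s-\frac1s,\quad G=\frac s{1-\alpha s},\quad0<s\le t_1 .
\]
On this ray, $T=s$ and $-zG=1-s>-\kappa/2$. On $[a,b]$,
\[
\phi'(x)=\frac{\re p+\kappa/2}{x}-\frac1{2\alpha}
\]
is nonincreasing.

For $t<t_1$ we have $x_c>a$. By Eq.~(\ref{Sprime}), $\phi$ has a unique, nondegenerate minimum on $(-\infty,a]$, at $s=t$. Concavity on $[a,b]$ and (G2) show that Proposition \ref{real} applies. The stationary value tends to zero with $t$ and has derivative $(p-1)/t=-1$, so it equals $-t$.

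For $t>t_1$, Eq.~(\ref{Sprime}) gives $\phi'<0$ to the left of $\min(a,x_c)$. If $x_c\le a$, then $\phi'=G-\kappa/(2x)<0$ on $[x_c,a]$. In both cases $\phi'(a)<0$. So $\phi$ decreases on the whole real line, and $E(t)=\phi(a)$. Continuity at $t_1$ determines $L(a)$ and yields Eq.~(\ref{gaussE}). By Theorem \ref{main}(i), only the lower bound remains.

{\em Quantitative estimates.} From now on, define $\rho,a,b,\phi,E$ with the actual ratio $m/M$, and set $r=(\ln n)^{-3}$. For a small fixed $c>0$, call the spectrum {\em regular} if it lies within $n^{-c}$ of $[a,b]$ and its distribution function is uniformly within $n^{-c}$ of that of $\rho$. This event has probability tending to one \cite[Ch.~8]{BS}, \cite[Thm.~II.13]{DS}. A regular spectrum has at least two points in $I=[a-r,a+r]$.

The zeros $\xi_k$ of $f_n$ satisfy $n^{-1}\sum_k\xi_k^{-1}=A/[n(\nu+1)]\le C$. Hence $|P_n'|\le Cd^{-2}$ on bounded sets at distance $d$ from $[x_c,\infty)$. There the two roots of the quadratic in Eq.~(\ref{riccati}) differ by at least $c\sqrt d$. By continuity, $|P_n-p|\le C|z|/(nd^{5/2})$ for $d\ge n^{-1/4}$.

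Integrating from zero shows that Eq.~(\ref{kernel}) holds with error $O(n^{-3/8})$ in this region. Since $|f_n|$ increases with $|y|$, the upper bound extends to all bounded sets with error $O(n^{-1/4})$.

Remove two points from a regular spectrum. On bounded sets at distance at least $r^2$ from $\Sigma$, we conclude that
\[
n^{-1}\ln|\widehat F_n|\le\phi+o(r),
\]
with equality up to $o(r)$ where $|y|\ge r^2$.

The function $\phi$ is locally Lipschitz and is at most $E$ on $\Sigma$. Using the contour at distance $21r$ from $\Sigma$ in Eq.~(\ref{two}), we obtain $|Z|\le e^{n(E+Cr)}$ on the bidisc of radius $20r$ around $(a,a)$.

At $w=a-r+\img r^2$ we have $\phi(w)\ge E+cr$. The contour at distance $r^2$ from $\Sigma$ gives $|Z(w,w)-\widehat F_n(w)|\le e^{n(E+o(r))}$, so $|Z(w,w)|\ge e^{nE}$. By Lemma \ref{cartan}, the pairs in $I^2$ with $|Z|<e^{n(E-\delta)}$ have area at most $C\exp(-c\sqrt\delta\,(\ln n)^{3/2})$.

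{\em The probability.} The unordered $\lambda_k$ have density proportional to
\[
\prod_{j<k}|\lambda_j-\lambda_k|\prod_k\lambda_k^{\nu-1/2}e^{-M\lambda_k/2}.
\]
Given all but two of them, this is a weight times the modulus of a polynomial of degree less than $m$ in each variable. Near $(a,a)$, the weight varies by a bounded factor on squares of side $1/n$.

By Markov's polynomial inequality, the maximum modulus of a polynomial of degree $m$ on an interval is at most $Cm^2$ times its mean modulus. The conditional density is therefore at most $Cn^6$ on $I^2$. A union bound over pairs shows that the probability of a regular spectrum with $|J_n(t)|<e^{n(E-\delta)}$ is at most
\[
Cn^8\exp\big(-c\sqrt\delta\,(\ln n)^{3/2}\big),
\]
which tends to zero.
\end{IEEEproof}

\subsection{One limiting spectrum with two rates}
Let $m=2n$ with $n$ an integer, let $M=m+1$, and let the limiting singular values be uniform on $[0,1]$. Then $\kappa=0$, $\rho$ is of Jacobi type, and $T(-y^2)=\arctan^2(1/y)$ for $y>0$. For $0\le s\le1$,
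\[
L(s^2)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-2 ,
\]
which increases with $s$.

For $t>\pi^2/4$, it follows that $\phi$ decreases on the real line. Thus $t$ is a contact value and $E(t)=\phi(0)=-\ln t$. By Theorem \ref{iid}, independent uniform singular values give
\begin{equation}
n^{-1}\ln|J_n(t)|\to-\ln t\quad\mbox{in probability}.
\label{random}
\end{equation}

Now take instead the singular values $d_k=(k-\frac12)/n$, $k=1,\dots,n$, each twice. Here $f_n(\zeta^2)=\sin(2\sqrt A\,\zeta)/(2\sqrt A\,\zeta)$. The substitution $z=\zeta^2$ turns Eq.~(\ref{contour}) into a constant multiple of
\[
A^{-(m-1)/2}\oint\frac{\sin(2\sqrt A\,\zeta)}{\prod_{k=1}^n(\zeta^2-d_k^2)}\,d\zeta .
\]
The integral is a divided difference at $m$ equally spaced points, and is proportional to $\sin^{m-1}(\sqrt A/n)$. Since $J_n(0)=1$, we obtain exactly
\[
J_n(t)=\Big(\frac{\sin\gamma}{\gamma}\Big)^{m-1},\qquad\gamma=\sqrt{(1+1/m)\,t}.
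\]
The rate is therefore $-\ln t+2\ln|\sin\sqrt t|$. For $t>\pi^2/4$ this is strictly less than Eq.~(\ref{random}), except at isolated points. Both spectra satisfy (A) with the same $\rho$, $a$ and $b$. Hence no formula in terms of the limiting spectrum alone can give the rate for all arguments.

\section{Summary}
We have studied the oscillatory integral of \cite{K08} for arguments of any size, under the spectral assumption (A). Its rate is bounded by the mountain-pass level (\ref{E}). At saddle values this level is the limit in mean for every sequence of spectra, and it identifies the stationary point that governs the integral. At contact values the bound is sharp. It is attained by independent spectra of Jacobi type, and by Gaussian matrices of aspect ratio different from one above their threshold, while a regularly spaced spectrum can produce further exponential cancellation. The same distinction holds for the symmetric integral throughout the complex plane.

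These results concern the integral itself, and neither prove nor contradict the replica formula for the mutual information. Two questions remain open: which deterministic spectra attain the bound at contact values, and how the rectangular integral behaves for nonreal $t$.

\end{document}
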